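\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,algorithmic,framed,cite}

\newcommand{\PrL}{{\Pr}_L}
\newcommand{\PrU}{{\Pr}_U}
\newcommand{\Bel}{\textnormal{Bel}}
\newcommand{\Pl}{\textnormal{Pl}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{The Price of Containment in Dempster-Shafer Fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fusion rule has the ``containment property'' if its output contains every distribution that Bayes' rule can produce from the input credal sets. This paper determines how accurate such a rule can be when its inputs and output are Dempster-Shafer models on \(M\) hypotheses, and Bayes' rule is defined for every choice of input distributions. The loss of an output is the largest factor by which a plausibility exceeds the true upper probability. For fixed bounds on the sizes of the input focal sets, the optimal worst-case loss takes one of three forms. It is \(1\) if at most one source is imprecise. It is \(\Theta(\log M)\) if two sources are imprecise and their focal sets have at most two elements, and a new polynomial time rule attains this order. In every other case it is \(\Theta(M)\). The lower bounds hold for all rules, whatever their running time. In one family of two-source examples, every hypothesis has posterior probability \(O(1/M)\), yet every containing model gives plausibility at least \(0.99\) to \(99\%\) of the hypotheses. If containment may fail by \(\eps\le 1/2\), the two nontrivial orders become \(\min\{\log M,\log(1/\eps)\}\) and \(\min\{M,\log(1/\eps)\}\).
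\end{abstract}

\section{Introduction}

Suppose that several independent sensors each report a set of probability distributions, or ``credal set'', for the same hypothesis variable. One may choose a distribution from each set, multiply the chosen distributions, and normalize. The results form the exact fusion of the reports \cite{Karlsson}. Eastwood and Yanushkevich \cite{EY} call this task ``general fusion''. They ask that the output be a model of the same type as the inputs, and that it contain the exact fusion. The second demand is their ``containment property'', and they show that Dempster's rule violates it.

Two replacements for Dempster's rule are given in \cite{EY}. Approach \#2 is the faster one, but it draws all of its belief from the masses of singletons. Approach \#1 computes the exact lower probability of every event at a high cost, and is described there as returning a maximally tight Dempster-Shafer model. This suggests that accuracy can be bought with running time. The present paper will show that in general it cannot. The exact lower probabilities need not form a belief function, and every belief function below them can be almost vacuous.

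It is known that Dempster-Shafer models are not closed under operations of this kind. Arnborg \cite{Arnborg} compares exact fusion with the combination rules of evidence theory, and Vejnarov\'a \cite{Vejnarova} shows that the strong product of two belief functions generally lies outside that theory. The closest work on repairing such a failure is by Montes, Miranda and Vicig \cite{Montes,Miranda}. They use linear programming to find best outer approximations of a given lower probability by belief functions, and they study how to choose among them. To the best of my knowledge, the worst-case error of the best outer approximation of a fusion has not been determined before. Hardness results for credal networks, such as those in \cite{Maua}, concern the time needed to compute posterior bounds. The obstruction found here remains when those bounds are supplied for free.

Section \ref{sec:contrib} lists the contributions. Section \ref{sec:background} defines the loss and states the main theorem. Section \ref{sec:upper} gives the fusion rules that prove the upper bounds, and section \ref{sec:lower} gives the examples that prove the lower bounds. Two combinatorial lemmas are proved in the Appendix.

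\section{Contributions}\label{sec:contrib}

\begin{itemize}
\item The main contribution is Theorem \ref{thm:main}. For each fixed list of bounds on the sizes of the input focal sets, it gives the optimal worst-case loss up to a constant factor, under both exact and approximate containment.
\item Theorem \ref{thm:vacuous} gives two sources whose exact fusion makes every single hypothesis improbable, while every containing Dempster-Shafer model leaves almost all hypotheses almost fully plausible.
\item For two imprecise sources with focal sets of size at most two, section \ref{sec:packing} gives a polynomial time rule with the containment property and loss \(O(\log M)\). Approach \#2 of \cite{EY} can have loss \(\Omega(M)\) on such inputs.
\item An example with ten hypotheses in section \ref{sec:pigeons} shows that the output of approach \#1 of \cite{EY} need not be a Dempster-Shafer model.
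\end{itemize}

\section{Background}\label{sec:background}

\subsection{Dempster-Shafer Models and General Fusion}

The set of hypotheses is \(V=\{1,\dots,M\}\), where \(M\ge2\). For a vector \(x\) indexed by \(V\) and a set \(A\subseteq V\), write \(x(A)=\sum_{j\in A}x_j\).

\begin{defn}
A \textbf{Dempster-Shafer (DS) model} \(S\) is the distribution \(m\) of a random nonempty set \(X\subseteq V\). The sets \(J\) with \(m(J)>0\) are its \textbf{focal sets}, and the largest size of a focal set is its \textbf{rank}. Belief and plausibility are
\[\Bel(A)=\Pr(X\subseteq A),\qquad \Pl(B)=\Pr(X\cap B\neq\emptyset).\]
A probability distribution \(x\) belongs to \(S\) if \(x(A)\ge\Bel(A)\) for all \(A\). A model of rank 1 contains one distribution and is called \textbf{precise}.
\end{defn}

It is standard that the members of \(S\) are exactly the distributions obtained by dividing each mass \(m(J)\) among the elements of \(J\) (see \cite{EY}). A \textbf{selection} gives the whole of each \(m(J)\) to one element of \(J\). Every member of \(S\) is a convex combination of selections.

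Let \(S_1,\dots,S_N\) be DS models with masses \(m_i\) and plausibilities \(\Pl_i\). The notation for their fusion is as follows.
\begin{itemize}
\item Given \(x_i\in S_i\) for each \(i\), the \textbf{agreement} at \(j\) is \(z_j=\prod_i x_{i,j}\). The fused distribution is \(z/z(V)\).
\item \(Q\) is the minimum of \(z(V)\) over all choices of the \(x_i\). The inputs are \textbf{admissible} if \(Q>0\), that is, if the fused distribution is always defined. All inputs in this paper are admissible.
\item \(\PrL(A)\) and \(\PrU(A)\) are the minimum and maximum of \(z(A)/z(V)\).
\item \(w_j=\prod_i\Pl_i(\{j\})\). Every choice has \(z_j\le w_j\), so \(w(V)\ge Q\).
\end{itemize}
The quantity \(z(A)\) is linear in each \(x_i\). Hence a bound on \(z(A)\) that holds for all selections holds for all choices of distributions.

\subsection{The Loss of a Fused Model}

\begin{defn}
A DS model \(S_\bullet\) is \textbf{\(\eps\)-containing} if \(\Bel_\bullet(A)\le\PrL(A)+\eps\) for all \(A\). Equivalently, \(\Pl_\bullet(B)\ge\PrU(B)-\eps\) for all \(B\). When \(\eps=0\) the model is called \textbf{containing}, and this is the containment property of \cite{EY}.

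The \textbf{loss} of \(S_\bullet\) is the least \(\lambda\ge1\) such that
\[\Pl_\bullet(B)\le\lambda\,\PrU(B)\quad\text{for all }B\subseteq V.\]
The loss is infinite if there is no such \(\lambda\).
\end{defn}

A user who rules out the hypotheses in \(B\) is wrong with probability at most \(\PrU(B)\). The fused model certifies only the bound \(\Pl_\bullet(B)\). The loss is the factor by which this risk can be overstated.

Let \(k=(k_1,\dots,k_N)\), with \(N\ge2\) and \(k_1\ge\dots\ge k_N\ge1\), and put \(K=\prod_i k_i\). Define
\[\Lambda_\eps(k,M)=\sup_{S_1,\dots,S_N}\ \inf_{S_\bullet}\ (\text{loss of }S_\bullet).\]
The supremum is over admissible inputs in which \(S_i\) has rank at most \(k_i\). The infimum is over all \(\eps\)-containing DS models, of any rank.

\begin{thm}\label{thm:main}
Let \(M\ge2\) and \(0\le\eps\le1/2\), and read \(\ln(1/0)\) as \(\infty\).
\begin{itemize}
\item[(a)] If \(k_2=1\), then \(\Lambda_\eps(k,M)=1\).
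\item[(b)] If \(k_1=k_2=2\) and every other \(k_i\) is 1, then
\[\Lambda_\eps(k,M)=\Theta\big(\min\{\ln M,\ \ln(1/\eps)\}\big).\]
\item[(c)] For every other \(k\),
\[\Lambda_\eps(k,M)=\Theta\big(\min\{M,\ \ln(1/\eps)\}\big).\]
\end{itemize}
The constants in the lower bounds are absolute. Those in the upper bounds depend only on \(K\), and are absolute when \(\eps=0\).
\end{thm}

\subsection{Bounds on Upper Probabilities}

The next lemma allows \(\PrU\) to be replaced by the additive function \(w/Q\) in most of what follows.

\begin{lem}\label{lem:basic}
If \(S_i\) has rank at most \(k_i\) for each \(i\), then every \(B\subseteq V\) satisfies
\[\frac{w(B)}{w(B)+KQ}\le\PrU(B)\le\frac{w(B)}{Q}.\]
Consequently, a model with \(\Pl_\bullet(\{j\})\le t\,w_j/Q\) for all \(j\) has loss at most \(1+Kt\).
\end{lem}

\begin{IEEEproof}
The upper bound follows from \(z(B)\le w(B)\) and \(z(V)\ge Q\).

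For the lower bound, start from divisions of the masses that attain \(Q\). For each focal set \(J\) that meets \(B\), divide its mass equally among the elements of \(J\cap B\) instead. Now \(x_{i,j}\ge\Pl_i(\{j\})/k_i\) for \(j\in B\), and no \(x_{i,j}\) with \(j\notin B\) has increased. Thus \(z(B)\ge w(B)/K\) and \(z(V\setminus B)\le Q\).

For the last claim, subadditivity gives \(\Pl_\bullet(B)\le\min\{1,t\,w(B)/Q\}\). This is zero if \(w(B)=0\). Otherwise,
\[\Pl_\bullet(B)/\PrU(B)\le\Pl_\bullet(B)\big(1+KQ/w(B)\big)\le1+Kt.\]
\end{IEEEproof}

\section{Fusion Rules with Bounded Loss}\label{sec:upper}

\subsection{Fusion with One Imprecise Source}

This case is essentially known. The posterior bounds are due to Wasserman \cite{Wasserman}, and the preservation of belief functions under conditioning is due to Fagin and Halpern \cite{Fagin} and Jaffray \cite{Jaffray}. A short proof is included for completeness.

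\begin{prop}\label{prop:one}
If \(S_2,\dots,S_N\) are precise, then \(\PrL\) is a belief function.
\end{prop}

\begin{IEEEproof}
Put \(c_j=\prod_{i\ge2}m_i(\{j\})\). Fix \(A\), let \(B=V\setminus A\), and set
\[q=\sum_{J\subseteq A}m_1(J)\min_{j\in J}c_j,\qquad r=\sum_{J\cap B\ne\emptyset}m_1(J)\max_{j\in J\cap B}c_j,\]
where the sums run over focal sets. Every selection has \(z(A)\ge q\) and \(z(B)\le r\). Selecting the elements that attain these minima and maxima gives equality in both. Therefore \(\PrL(A)=q/(q+r)\).

Now run independent trials. A trial draws \(J\) from \(m_1\) and \(\tau\) uniformly from \((0,1]\), and forms \(Y=\{j\in J:\tau\le c_j\}\). Call the trial final if \(Y=J\), which has probability \(Q>0\). Let \(X\) be the union of the sets \(Y\) up to and including the first final trial. This set is nonempty, and its definition does not involve \(A\).

In one trial, the events ``final with \(Y\subseteq A\)'' and ``\(Y\) meets \(B\)'' are disjoint and have probabilities \(q\) and \(r\). Every final trial belongs to one of them. So \(X\subseteq A\) exactly when the first event occurs before the second, which has probability \(q/(q+r)\).
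\end{IEEEproof}

\subsection{Fusion with Arbitrary Sources}

\begin{prop}\label{prop:general}
All admissible inputs have a containing model with loss at most \(M\). If the ranks are bounded by \(k\) and \(0<\eps\le1/2\), they also have an \(\eps\)-containing model with loss at most \(1+2K\ln(1/\eps)\).
\end{prop}

\begin{IEEEproof}
The first model is a consonant approximation of a familiar kind (compare \cite{Dubois,Montes}). Put \(u_j=\PrU(\{j\})\), and renumber so that \(u_1\ge\dots\ge u_M\). Let \(\pi_j=\min\{1,u_j+\dots+u_M\}\), so that \(\pi_1=1\). Take \(X=\{j:\tau\le\pi_j\}\) with \(\tau\) uniform on \((0,1]\). If \(j\) is the least element of \(B\), then \(\Pl_\bullet(B)=\pi_j\) and
\[\PrU(B)\le\pi_j\le Mu_j\le M\,\PrU(B).\]

For the second model, put \(t=\ln(1/\eps)\). Include each \(j\) in \(X\) independently with probability \(1-e^{-tw_j/Q}\), and condition on \(X\neq\emptyset\). Since \(w(V)\ge Q\), this condition has probability at least \(1-\eps\ge1/2\). Lemma \ref{lem:basic} and concavity give
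\[\Pl_\bullet(B)\ge1-e^{-tw(B)/Q}\ge1-e^{-t\PrU(B)}\ge(1-\eps)\PrU(B).\]
Also \(\Pl_\bullet(\{j\})\le2tw_j/Q\), so Lemma \ref{lem:basic} bounds the loss.
\end{IEEEproof}

\subsection{Fusion with Two Sources of Rank Two}\label{sec:packing}

Suppose that \(S_1\) and \(S_2\) have rank at most two, and that all other sources are precise. Put \(c_j=\prod_{i\ge3}m_i(\{j\})\).

Every focal set of a containing model must have positive lower probability. In other words, it must be a set on which the sources cannot avoid agreeing. The rule below finds such sets as contradictions in a weighted 2-CNF formula \(\Phi\).

Create one Boolean variable for each focal set of \(S_1\), and one for each focal set of \(S_2\). Label its two literals with the two elements of the focal set. For a singleton, both literals get the same label. A truth assignment then defines selections: each focal set chooses the label of its true literal. Whenever a literal \(a\) of \(S_1\) and a literal \(b\) of \(S_2\) have the same label \(j\), add the clause \(\neg a\vee\neg b\), with label \(j\) and weight
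\[c_j\,m_1(J_a)\,m_2(J_b).\]
Here \(J_a\) and \(J_b\) are the focal sets of \(a\) and \(b\). Clauses of weight zero are omitted. Two facts follow directly:
\begin{itemize}
\item[(F1)] Under any assignment, the violated clauses with label \(j\) have total weight \(z_j\). In particular, the least violated weight of an assignment is \(Q\).
\item[(F2)] All the clauses with label \(j\) have total weight at most \(4w_j\).
\end{itemize}

\begin{defn}
Consider a 2-CNF formula whose clauses \(C\) have positive weights \(\omega_C\). Its implication graph has the arcs \(\neg a\to b\) and \(\neg b\to a\) for each clause \(a\vee b\). A \textbf{contradiction} \(W\) consists of a simple path from some literal \(a\) to \(\neg a\), and a simple path from \(\neg a\) to \(a\). Let \(n_W(C)\) count the arcs of these paths that come from \(C\), with multiplicity. A \textbf{packing} assigns numbers \(\mu_W\ge0\) to the contradictions so that
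\[\sum_W\mu_W\,n_W(C)\le\omega_C\quad\text{for every clause }C.\]
Its value is \(\sum_W\mu_W\).
\end{defn}

Every assignment violates a clause of every contradiction, because one of its two paths leads from a true literal to a false one.

\begin{lem}\label{lem:packing}
Suppose that a weighted 2-CNF formula has \(n\) variables, that each clause involves two distinct variables, and that the least violated weight of an assignment is \(Q>0\). Then the maximum value \(\nu\) of a packing satisfies \(Q\le12\,\nu\ln(2n+1)\).
\end{lem}

The proof, given in the Appendix, is the region growing argument of Garg, Vazirani and Yannakakis \cite{GVY}. Region growing was applied to 2-CNF formulas in \cite{KPRT}, and no novelty is claimed for the lemma.

Let \(L(W)\) be the set of labels of the clauses used by \(W\). The \textbf{packing rule} outputs the distribution of the following random set.

\vspace{3mm}
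\begin{algorithmic}
\STATE Compute a maximum packing \(\mu\) for \(\Phi\), and let \(\nu\) be its value.
\STATE Draw a contradiction \(W\) with probability \(\mu_W/\nu\).
\STATE \(X\gets L(W)\)
\FOR{\(j=1\) to \(M\)}
\STATE Independently, with probability \(w_j/(\nu+w_j)\), add \(j\) to \(X\).
\ENDFOR
\end{algorithmic}
\vspace{3mm}

With \(\nu_A=\sum_{W:L(W)\subseteq A}\mu_W\), the resulting belief function is
\begin{equation}\label{eq:rule}
\Bel_\bullet(A)=\frac{\nu_A}{\nu}\prod_{j\notin A}\frac{\nu}{\nu+w_j}.
\end{equation}

\begin{prop}\label{prop:packing}
For admissible inputs of ranks at most \((2,2,1,\dots,1)\), the packing rule returns a containing model with loss at most \(1+480\ln(2M)\). If the focal sets are listed with rational masses, then \(\mu\), and any requested value of \eqref{eq:rule}, can be computed in polynomial time.
\end{prop}

\begin{IEEEproof}
\emph{Containment.} Fix \(A\) and a truth assignment, and let \(B=V\setminus A\). Each contradiction with \(L(W)\subseteq A\) uses a violated clause whose label is in \(A\). Summing the packing constraints over these clauses and using (F1) gives \(\nu_A\le z(A)\). By linearity, this holds for all choices of distributions. If \(\nu_A=0\), then \(\Bel_\bullet(A)=0\). Otherwise,
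\[\frac{z(A)}{z(A)+z(B)}\ge\frac{\nu_A}{\nu_A+w(B)}\ge\frac{\nu_A}{\nu}\cdot\frac1{1+w(B)/\nu}\ge\frac{\nu_A}{\nu}\prod_{j\in B}\frac1{1+w_j/\nu}=\Bel_\bullet(A).\]

\emph{Loss.} The packing constraints and (F2) give \(\Pr(j\in L(W))\le4w_j/\nu\). Hence \(\Pl_\bullet(\{j\})\le5w_j/\nu\). Lemma \ref{lem:basic} with \(K=4\) bounds the loss by \(1+20Q/\nu\). The formula has \(n\le M(M+1)\) variables, so \(2n+1\le(2M)^2\). Lemma \ref{lem:packing} now gives \(Q/\nu\le24\ln(2M)\).

\emph{Running time.} For each variable \(a\), introduce a flow from \(a\) to \(\neg a\) and a flow from \(\neg a\) to \(a\), with a common value. Require that the total flow on the two arcs of each clause \(C\) be at most \(\omega_C\), and maximize the sum of the common values. This linear program has polynomial size, and every packing gives a feasible solution of the same value. Decomposing optimal flows into paths, and pairing the paths of each variable, gives a maximum packing with polynomially many nonzero entries.
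\end{IEEEproof}

The output may have exponentially many focal sets, and is stored through \(\mu\) and \(w\). Propositions \ref{prop:one}, \ref{prop:general} and \ref{prop:packing} together prove all the upper bounds in Theorem \ref{thm:main}.

\section{Lower Bounds on the Loss}\label{sec:lower}

The hard inputs will have two features. The sources are forced to agree substantially, so that every hypothesis has a small upper probability. At the same time, they can avoid agreeing on any given small set, so that a containing model must have large focal sets.

\begin{lem}\label{lem:lower}
Suppose that \(w(V)\le\gamma Q\). Let \(A\) contain each hypothesis independently with probability \(1/6\), and suppose that \(\PrL(A)>0\) with probability at most \(\beta\), where \(0<\beta\le1\). Then every \(\eps\)-containing model has loss at least
\[\frac{\min\{\ln(1/\beta),\ \ln(1/\eps)\}}{4\gamma}.\]
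\end{lem}

\begin{IEEEproof}
Let \(X\) be the random set of such a model, with finite loss \(\lambda\). By Lemma \ref{lem:basic},
\[\Ex|X|=\sum_j\Pl_\bullet(\{j\})\le\lambda\,w(V)/Q\le\lambda\gamma.\]
Put \(\delta=\max\{\beta,\eps\}\), and take \(A\) independent of \(X\). By \(\eps\)-containment and Jensen's inequality,
\[2\delta\ge\beta+\eps\ge\Ex\,\Bel_\bullet(A)=\Ex\,6^{-|X|}\ge6^{-\lambda\gamma}.\]
If \(\delta\le1/4\), then \(\lambda\gamma\ln6\ge\ln(1/(2\delta))\ge\frac12\ln(1/\delta)\), and the claim follows from \(2\ln6<4\). If \(\delta>1/4\), it follows from \(\lambda\ge1\) and \(\gamma\ge1\).
\end{IEEEproof}

\subsection{Two Sources from a Bipartite Graph}\label{sec:pigeons}

The examples encode the pigeonhole principle on a sparse graph, a device borrowed from proof complexity \cite{BW}. Take a simple bipartite graph with \(n_P\) ``pigeons'' of degree \(d\), and \(n_H<n_P\) ``holes'' of degree \(D\). The hypotheses are its edges.
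\begin{itemize}
\item \(S_1\) has one focal set for each pigeon, consisting of the \(d\) edges at that pigeon.
\item \(S_2\) has one focal set for each pair of distinct edges at a common hole.
\end{itemize}
Each source gives equal mass to its focal sets. The numbers \(z_j\), \(w_j\) and \(Q\) will be measured in units of the product of these masses. This does not affect any ratio between them.

Call a set of pigeons \textbf{matchable} if its members can be assigned to distinct adjacent holes. Let \(T(A)\) be the set of pigeons all of whose edges lie in \(A\).

\begin{lem}\label{lem:two}
These sources have \(w_j=D-1\) for every edge \(j\), and \(Q\ge n_P-n_H\). If \(T(A)\) is matchable, then \(\PrL(A)=0\).
\end{lem}

\begin{IEEEproof}
An edge lies in one focal set of \(S_1\) and in \(D-1\) focal sets of \(S_2\), which gives \(w_j\).

A selection of \(S_1\) sends each pigeon along an edge to a hole. Suppose that \(t\) pigeons arrive at some hole. Each of the \(\binom t2\) pairs of their edges is a focal set of \(S_2\), and adds one unit of agreement whichever edge it selects. Since \(\binom t2\ge t-1\), summing over the holes gives \(z(V)\ge n_P-n_H\).

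Now suppose that \(T(A)\) is matchable. Let its pigeons select their matching edges, and let every other pigeon select an edge outside \(A\). The edges of \(A\) selected by \(S_1\) then lie at distinct holes. Each focal set of \(S_2\) contains at most one of them, and can select an edge that is not one of them. This gives \(z(A)=0\).
\end{IEEEproof}

\begin{framed}
As an example, take five pigeons and two holes, with all \(M=10\) edges present. Both sources have rank two.

Choose three pigeons, and let \(A\) consist of their six edges. Under any selection two of the three share a hole, so \(z(A)\ge1\). Each of the other two pigeons selects one edge, which lies in four focal sets of \(S_2\), so \(z(V\setminus A)\le8\). Thus \(\PrL(A)\ge1/9\) for each of the ten choices of \(A\).

Suppose that \(\PrL\) were a belief function. Any two pigeons are matchable, so by Lemma \ref{lem:two} every focal set would contain all the edges of at least three pigeons. It would therefore lie in at most one of the ten sets \(A\). The total mass would be at least \(10/9\), which is impossible.

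Approach \#1 of \cite{EY} reports the values \(\PrL(A)\) as beliefs. On this input, they do not define a DS model.
\end{framed}

\subsection{Ranks Two and Two}\label{sec:girth}

The following result of Erd\H{o}s and Sachs \cite{ES} will be used: for each \(g\ge3\), there is a 3-regular graph with at most \(2^{g+1}\) vertices and no cycle shorter than \(g\).

Let \(M\ge48\) and \(g=\lfloor\log_2(M/6)\rfloor\). Take such a graph \(G\), with \(n\) vertices. Let the edges of \(G\) be the pigeons and let its vertices be the holes, with adjacency given by incidence. Then \(d=2\), \(D=3\), \(n_P=3n/2\) and \(n_H=n\). The construction uses \(3n\le M\) hypotheses. Any remaining hypotheses are put in no focal set, so they have \(w_j=0\). Lemma \ref{lem:two} gives
\[w(V)=6n,\qquad Q\ge n/2,\]
and so \(\gamma=12\) is valid in Lemma \ref{lem:lower}.

The edges of a forest are matchable: root each tree, and send each edge to its endpoint farther from the root. Therefore \(\PrL(A)>0\) requires that \(T(A)\) contain a cycle of \(G\), and hence a path with \(g-1\) edges. There are at most \(3n\,2^{g-2}\le6\cdot4^{g-1}\) such paths. For the random set \(A\) of Lemma \ref{lem:lower}, each of them lies in \(T(A)\) with probability \(36^{-(g-1)}\). Since \(6\cdot9^{-(g-1)}\le2^{-g}\) for \(g\ge3\), one may take \(\beta=2^{-g}\). This proves
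\begin{equation}\label{eq:22}
\Lambda_\eps((2,2),M)\ge\frac1{48}\min\{g\ln2,\ \ln(1/\eps)\}.
\end{equation}

These inputs also separate the packing rule from approach \#2 of \cite{EY}. Take \(V\) to consist of just the \(3n\) hypotheses in use. No singleton has positive mass, so approach \#2 gives belief zero to every proper subset of \(V\). Since \(\PrU(\{j\})\le12/M\), its loss is at least \(M/12\).

\subsection{Larger Ranks}

When the pigeons have degree three or more, expansion can take the place of girth. The following lemma is a standard first moment estimate, and is proved in the Appendix.

\begin{lem}\label{lem:expander}
Let \(d\ge3\), \(h\ge1\) and \(\sigma_d=20^{-1/(d-2)}\). There is a bipartite graph with \((d+1)h\) pigeons and \(d\) layers of \(h\) holes each, with these properties. Each pigeon has exactly one neighbor in each layer, each hole has degree \(d+1\), and every set of at most \(\sigma_d\,dh\) pigeons is matchable.
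\end{lem}

\begin{thm}\label{thm:vacuous}
Let \(d\ge3\), let \(M\) be a multiple of \(d(d+1)\), and put \(\rho_d=\sigma_d\,d/(d+1)\). There are two admissible DS models on \(M\) hypotheses, of ranks \(d\) and \(2\), such that:
\begin{itemize}
\item[(i)] every fused distribution gives every hypothesis probability at most \(d^2(d+1)/M\);
\item[(ii)] every focal set of every containing DS model has more than \(\rho_dM\) elements.
\end{itemize}
\end{thm}

\begin{IEEEproof}
Apply the construction of section \ref{sec:pigeons} to the graph of Lemma \ref{lem:expander}, with \(M=d(d+1)h\). Lemma \ref{lem:two} gives \(w_j=d\) and \(Q\ge h\). So \(\PrU(\{j\})\le d/h\), which is (i).

If \(J\) is a focal set of a containing model, then \(\PrL(J)\ge\Bel_\bullet(J)>0\). Hence \(T(J)\) is not matchable, and \(|J|\ge d\,|T(J)|>\sigma_d\,d^2h=\rho_dM\).
\end{IEEEproof}

Note that \(\rho_d\to1\) as \(d\to\infty\). Given \(\eta>0\), fix \(d\) with \(\rho_d\ge1-\eta^2\). By (ii), the average of \(1-\Pl_\bullet(\{j\})\) over \(j\) is less than \(\eta^2\). Thus every containing model gives plausibility at least \(1-\eta\) to all but \(\eta M\) hypotheses, although by (i) each has posterior probability \(O(1/M)\).

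For the bound in Theorem \ref{thm:main}, let \(M\ge16\), \(d=3\) and \(h=\lfloor M/16\rfloor\). The construction uses \(12h\) hypotheses, and the rest are again left unused. Here \(w(V)=36h\) and \(Q\ge h\), so \(\gamma=36\) is valid. Put \(s=\lfloor3h/20\rfloor+1\). If \(\PrL(A)>0\), then \(|T(A)|\ge s\). For the random set of Lemma \ref{lem:lower}, this has probability at most
\begin{equation}\label{eq:beta}
\binom{4h}{s}6^{-3s}\le\left(\frac{4eh}{216\,s}\right)^s\le\left(\frac{80e}{648}\right)^s\le2^{-s}.
\end{equation}
Therefore
\begin{equation}\label{eq:32}
\Lambda_\eps((3,2),M)\ge\frac1{144}\min\{s\ln2,\ \ln(1/\eps)\}.
\end{equation}

\subsection{Three Sources of Rank Two}

A third source can imitate a focal set of size three. Keep \(h\), \(s\) and the graph with \(d=3\) from the previous subsection, and index the layers and the sources modulo 3. Write \((v,i)\) for the edge from pigeon \(v\) to layer \(i\). The hypotheses in use are now the \(4h\) pigeons and the \(12h\) edges. For each \(i\), create these focal sets:
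\begin{itemize}
\item in \(S_i\), the set \(\{v,(v,i)\}\) for every pigeon \(v\);
\item in \(S_{i+1}\), every pair of distinct edges at a common hole of layer \(i\);
\item in \(S_{i+2}\), the singleton \(\{(v,i)\}\) for every pigeon \(v\).
\end{itemize}
As before, each source gives equal mass to its focal sets, and the unit is the product of these masses. Then \(w_v=1\) and \(w_{(v,i)}=3\), so \(w(V)=40h\).

Consider any selections. If all three sources select the hypothesis \(v\), then \(z_v=1\). Otherwise some \(S_i\) selects \((v,i)\). Fix one such \(i\), and say that \(v\) arrives at its hole in layer \(i\). The edge \((v,i)\) has mass from both \(S_i\) and \(S_{i+2}\). As in Lemma \ref{lem:two}, a hole with \(t\) arrivals therefore contributes at least \(\binom t2\ge t-1\) units. Summing these contributions gives \(Q\ge4h-3h=h\). So \(\gamma=40\) is valid.

Next, suppose that \(T(A)\) is matchable. Mark the matching edge of each pigeon in \(T(A)\), and mark one edge outside \(A\) for every other pigeon. Let \(\{v,(v,i)\}\) select \((v,i)\) if that edge is marked, and \(v\) otherwise. Agreement then vanishes at every pigeon and at every unmarked edge. The marked edges in \(A\) lie at distinct holes, so the pairs at the holes can avoid selecting them. Hence \(z(A)=0\) and \(\PrL(A)=0\).

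The estimate \eqref{eq:beta} thus applies unchanged, and Lemma \ref{lem:lower} gives
\begin{equation}\label{eq:222}
\Lambda_\eps((2,2,2),M)\ge\frac1{160}\min\{s\ln2,\ \ln(1/\eps)\}.
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
The upper bounds were proved in section \ref{sec:upper}. The loss is always at least 1, which settles (a) and the lower bounds for \(M<48\).

Let \(M\ge48\). Adding a precise uniform source changes no fused distribution, and increasing a bound \(k_i\) cannot decrease \(\Lambda_\eps\). So (b) follows from \eqref{eq:22}, since \(g=\Theta(\ln M)\). In case (c), either \(k_1\ge3\) and \(k_2\ge2\), or at least three of the \(k_i\) are 2 or more. The bound follows from \eqref{eq:32} or \eqref{eq:222} respectively, since \(s=\Theta(M)\).
\end{IEEEproof}

\section{Conclusion}

For admissible inputs, the best worst-case loss of a rule that returns a DS model and has the containment property is as follows:
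\begin{itemize}
\item At most one imprecise source: the loss is 1.
\item Two imprecise sources of rank two: the loss is \(\Theta(\log M)\), and the packing rule attains this order.
\item Every other list of rank bounds: the loss is \(\Theta(M)\), and a consonant model built from the upper probabilities of single hypotheses attains this order.
\end{itemize}

For fixed rank bounds, allowing containment to fail by a fixed amount reduces the loss to a constant. The growing loss therefore comes from asking for exact containment and a DS output together. An application that needs both containment and accuracy on all inputs must use a different type of output.

Two questions remain open here. When \(\eps>0\), the upper bound depends on the product \(K\) of the rank bounds, and the correct dependence on \(K\) has not been determined. It would also be useful to find conditions on the focal sets, other than small size, that guarantee a small loss.

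\appendices

\section{The Proof of Lemma \ref{lem:packing}}

A 2-CNF formula is unsatisfiable exactly when some literal and its negation can reach each other in the implication graph \cite{APT}. Since \(Q>0\), a contradiction exists, and so \(\nu>0\). Linear programming duality gives lengths \(\ell_C\ge0\) with
\[\sum_C\omega_C\ell_C=\nu,\qquad\sum_Cn_W(C)\ell_C\ge1\quad\text{for every contradiction }W.\]
Give both arcs of each clause its length and its weight. An assignment will be built in rounds. Each round assigns some variables, and deletes them together with every clause in which they occur.

\emph{One round.} Let \(\Delta\) denote distance in the remaining implication graph, possibly infinite. The symmetry of that graph gives \(\Delta(a,b)=\Delta(\neg b,\neg a)\). Every remaining literal satisfies \(\Delta(a,\neg a)+\Delta(\neg a,a)\ge1\), so one can choose \(a\) with \(\Delta(a,\neg a)\ge1/2\).

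For \(0\le r<1/4\), let \(R(r)=\{b:\Delta(a,b)\le r\}\). This set contains no complementary pair \(b,\neg b\), since otherwise
\[\Delta(a,\neg a)\le\Delta(a,b)+\Delta(b,\neg a)=\Delta(a,b)+\Delta(a,\neg b)<1/2.\]
Let \(\mathrm{cut}(r)\) be the total weight of the arcs that leave \(R(r)\). Summing over the remaining arcs, define
\[\mathrm{vol}(r)=\frac\nu n+\sum_{e=(b\to b')}\omega_e\min\big\{\ell_e,\ \max\{0,r-\Delta(a,b)\}\big\}.\]
This function is continuous and piecewise linear. An arc \(e=(b\to b')\) that leaves \(R(r)\) satisfies \(\Delta(a,b)\le r<\Delta(a,b)+\ell_e\). Hence the right derivative of \(\mathrm{vol}\) at \(r\) is at least \(\mathrm{cut}(r)\). Moreover, \(\mathrm{vol}(0)=\nu/n\) and \(\mathrm{vol}(1/4)\le\nu/n+2\nu\). So \(\ln\mathrm{vol}\) grows by at most \(\ln(2n+1)\) on \([0,1/4]\), and some \(r\in[0,1/4)\) has
\[\mathrm{cut}(r)\le4\ln(2n+1)\,\mathrm{vol}(r).\]
Make every literal of this set \(R(r)\) true, and perform the deletion.

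\emph{The total cost.} A deleted clause that contains a literal of \(R(r)\) is satisfied. Any other deleted clause has the form \(\neg b\vee b'\) with \(b\in R(r)\) and \(b'\notin R(r)\), so its weight is counted in \(\mathrm{cut}(r)\). The weight violated by the final assignment is therefore at most the sum of the chosen cuts.

An arc that contributes to \(\mathrm{vol}(r)\) has its tail in \(R(r)\), so it is deleted in that round. There are at most \(n\) rounds. The chosen volumes thus sum to at most \(n\cdot\nu/n+2\nu=3\nu\), and \(Q\le12\,\nu\ln(2n+1)\).

\section{The Proof of Lemma \ref{lem:expander}}

For each layer independently, partition the pigeons uniformly at random into \(h\) labeled blocks of size \(d+1\). Join each block to its own hole. The degrees are then as required.

Suppose that some set of at most \(\sigma_d\,dh\) pigeons is not matchable. By Hall's theorem, for some \(1\le s\le\sigma_d\,dh\) there are \(s\) pigeons whose neighbors all lie in some set of \(s\) holes.

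Fix \(s\) pigeons and \(s\) holes, with \(s_i\) of the holes in layer \(i\), and put \(\theta=s/(dh)\le\sigma_d\). The probability that all neighbors of these pigeons lie among these holes is
\[\prod_{i=1}^d\frac{\binom{(d+1)s_i}{s}}{\binom{(d+1)h}{s}}\le\prod_{i=1}^d\left(\frac{s_i}{h}\right)^s\le\theta^{ds},\]
where the last step is the inequality of arithmetic and geometric means. Summing over the choices of pigeons and holes gives at most
\[\binom{(d+1)h}{s}\binom{dh}{s}\theta^{ds}\le\left(e^2\,\frac{d+1}{d}\,\theta^{d-2}\right)^s\le\left(\frac{e^2}{15}\right)^s<2^{-s}.\]
The sum over \(s\ge1\) is less than 1, so a graph with the required properties exists.

\end{document}
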